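# A geometric obstruction to conic reformulations of sharp bounds for conditional expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a mean and an upper bound on the covariance, the worst-case conditional expectation of a convex piecewise-affine cost is the value of a semidefinite program when the conditioning event is a halfspace. We prove a limit on how far this extends. Consider exact reformulations of any finite size that use semidefinite, exponential and power cones. Suppose a tame (o-minimally definable) convex event admits one for all admissible moment data. Then at every smooth, positively curved boundary point, the cubic term of the boundary vanishes on a tangent subspace of codimension less than 275, whatever the dimension. If arbitrary tame cones of dimension at most $D$ are also allowed, the same holds with a bound polynomial in $D$. This yields a classification of $\ell_p$-ball events in high dimension. Polynomial size suffices for $p\in\{2,\infty\}$. For $p=1$, semidefinite reformulations exist but can require size $2^{n^{\Omega(1)}}$. For every other $p$ and every $n\ge23$, there are moment data for which no reformulation with the three standard cone families exists.

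**Keywords:** conditional expectations, side information, distributionally robust optimization, conic representability, sums of squares

## 1 Introduction

Much of the appeal of moment-based distributionally robust optimization (DRO) lies in exact reformulations. A supremum over infinitely many distributions is replaced by a finite conic program, into which the decision variables enter linearly. For mean-covariance information, this remains possible when the support is restricted to a conic-representable convex set [1, 2]. In this paper we ask what happens when the same set is conditioned upon instead.

The question comes from van Eekelen [3], who developed a duality theory for worst-case conditional expectations and applied it to DRO with side information. His dual problem has one constraint on the event and another on its complement. Theorem 3 of [3] gives a conic program provided both are conic representable, and Corollary 1 verifies this for mean-covariance information and a halfspace. He relates the tractability of the model to that of support-restricted DRO, notes that the complement is the source of difficulty, and proposes a complexity analysis for other types of side information. Optimal-transport models of side information are studied in [4, 5, 6].

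On the positive side, Vandenberghe, Boyd and Comanor [7] obtained semidefinite programs for the probabilities of events given by quadratic inequalities. Negative results for moment problems mostly take the form of NP-hardness [8, 9]. These concern growth with the dimension, and leave open whether a reformulation exists in each fixed dimension.

Nonexistence has been studied in convex algebraic geometry. Scheiderer [10] found the first convex semialgebraic sets without a semidefinite representation. Fawzi [11] and Bodirsky, Kummer and Thom [12] added the separable states and the copositive matrices. These results concern semidefinite cones alone. The obstructions of Averkov [13] and Saunderson [14] apply to products of small cones, but do not allow semidefinite blocks of unbounded order. We know of no earlier obstruction that covers both kinds of cone together. This combination matters here, because the event itself may need power or exponential cones. We use the factorization method of Gouveia, Parrilo and Thomas [15]. We also use Scheiderer's idea, in the form given by Fawzi, of inspecting lowest-order terms at a generic point.

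We make three contributions.

1. We show that third derivatives of the boundary obstruct reformulations. If a tame convex event has large *cubic rank* at one smooth boundary point, then for a suitable mean and every small isotropic covariance bound there is no exact reformulation. The ambiguity set is held fixed, and all its members give the event probability close to one.
2. The obstruction allows semidefinite blocks of any order, together with any number of tame cones of dimension at most $D$. The required rank is polynomial in $D$. Hence no finite list of additional tame cones removes it.
3. We classify the $\ell_p$-balls in high dimension. For $p\notin\{1,2,\infty\}$ and $n\geq23$, restricting the support to the ball gives a polynomial-size program with standard cones. For suitable moment data, conditioning on it gives no finite program with those cones.

Section 2 develops the obstruction, Section 3 applies it to examples, and Section 4 concludes. The auxiliary lemmas are proved in the Appendix.

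## 2 A necessary condition for conic reformulations

We state the problem in Section 2.1. Section 2.2 describes what a reformulation forces at the boundary of the event, and Section 2.3 constructs dual solutions that violate this. Section 2.4 contains the main theorem.

### 2.1 Problem statement

Let $\Xi\subset\mathbb R^n$ be closed and convex, let $\mu\in\operatorname{int}\Xi$, and let $\Sigma\succ0$. The Chebyshev ambiguity set is
$$
\mathcal P=\{\mathbb P:\ \mathbb E_{\mathbb P}[X]=\mu,\ \mathbb E_{\mathbb P}[(X-\mu)(X-\mu)^\top]\preceq\Sigma\}.
$$
We call $(\mu,\Sigma)$ *admissible* if $\inf_{\mathbb P\in\mathcal P}\mathbb P(\Xi)>0$. For a tuple $\ell=(\ell_1,\dots,\ell_L)$ of affine functions, put
$$
W(\ell)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[\max_l\ell_l(X)\mid X\in\Xi\big].
$$
This is the objective in Section 4 of [3], with the coefficients of $\ell$ as decision variables. As there, the cost may depend on the coordinates that are conditioned upon.

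For a quadratic polynomial $q$, let $\bar q$ be its expectation under any law with mean $\mu$ and covariance $\Sigma$. For admissible data, the dual problem of [3, Theorem 3] reads
$$
W(\ell)=\inf\{\tau:\ q\text{ convex quadratic},\ \bar q\le0,\ q\ge0\text{ off }\Xi,\ q+\tau\ge\ell_l\text{ on }\Xi\ \ \forall l\}.\tag{1}
$$
Only our positive results use (1).

Fix an o-minimal expansion of the real field in which the exponential function is definable; one exists by Wilkie's theorem [16]. Call a set or map *tame* if it is definable there. This includes everything described by polynomials, exponentials, logarithms, real powers and quantifiers. We use two standard facts [17]:

- A tame family of nonempty sets has a tame selection.
- A tame map on an open set is $C^5$ on a dense open subset.

**Definition 1.** Let $D\ge3$. A *$D$-reformulation* is an identity
$$
W(\ell)=\inf\Big\{c^\top\xi:\ A\xi=A'\ell+b,\ \xi\in\prod_j\mathcal K_j\Big\}\qquad\text{for all }\ell,\tag{2}
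$$
with finitely many cones $\mathcal K_j$. Each is either a positive semidefinite cone of any order or a tame closed convex cone of dimension at most $D$. If all cones are semidefinite, the *size* is the sum of their orders.

The event $\Xi$ is *$D$-obstructed* if there is $\mu\in\operatorname{int}\Xi$ such that no $D$-reformulation exists for $L=2n^2+1$ and $\Sigma=\sigma^2I$, for all sufficiently small $\sigma>0$.

The data in (2) may depend on $\Xi,\mu,\Sigma,L$ in any way. The case $D=3$ covers linear, second-order, semidefinite, exponential and power-cone constraints. Markov's inequality gives
$$
\inf_{\mathbb P\in\mathcal P}\mathbb P(\Xi)\ge1-n\sigma^2/\operatorname{dist}(\mu,\partial\Xi)^2.
$$
The obstructed instances therefore satisfy conditions (C1)–(C4) of [3].

Call $x^\circ\in\partial\Xi$ *smooth* if $\Xi=\{\Phi\le0\}$ near $x^\circ$, where $\Phi$ is convex and $C^\infty$ and $\nabla\Phi(x^\circ)\ne0$. For $x\in\partial\Xi$ near $x^\circ$, write
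$$
\Phi(x+h)=t_x(h)+Q_x(h)+C_x(h)+R_x(h),\qquad R_x(h)=O(|h|^4),\tag{3}
$$
where $t_x,Q_x,C_x$ are forms of degrees one, two and three.

**Definition 2.** The event has *cubic rank at least $\rho$* at $x^\circ$ if, for some such $\Phi$, there is a subspace $T\subseteq\ker t_{x^\circ}$ such that $Q_{x^\circ}$ is positive definite on $T$ and $C_{x^\circ}$ vanishes identically on no subspace of codimension less than $\rho$ in $T$.

### 2.2 Consequences of a reformulation

A *certificate* is a convex quadratic $q$ with $\bar q=0$ and $q\ge0$ off $\Xi$. In the next two lemmas, $\Xi$ is tame, $L=2n^2+1$, $\Sigma=\sigma^2I$ with $\sigma$ small, and (2) is assumed to hold.

**Lemma 1.** *Let $\Gamma\subseteq\partial\Xi$ be bounded and tame. There are faces $F_j$ of $\mathcal K_j$ and tame maps $\alpha:\Gamma\to\mathbb R_+$ and $a_j:\Gamma\to F_j^*$ with the following property. For every certificate $q$ and every $\delta>0$, there are $\beta\ge0$ and $\xi_j\in F_j$ such that*
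$$
q(z)+\delta=\beta+\alpha(z)+\sum_j\langle a_j(z),\xi_j\rangle\qquad(z\in\Gamma).\tag{4}
$$

Here the dual cone $F_j^*$ is taken in the span of $F_j$.

Let $\mathcal S_D$ be the closed convex cone of quartic forms generated by the squares of quadratic forms and the nonnegative quartic forms in at most $D$ linear forms. By Hilbert's theorem on ternary quartics, $\mathcal S_3$ is the cone of sums of squares.

**Lemma 2.** *Every neighborhood of a smooth boundary point contains a point $x\in\partial\Xi$ with the following property. Let $q$ be a certificate, and let $z(y)\in\partial\Xi$ be a smooth function of $y$ near $0\in\mathbb R^d$, with $z(0)=x$. If*
$$
q(z(y))=M(y)+O(|y|^5)
$$
*for a quartic form $M$, then $M\in\mathcal S_D$.*

### 2.3 Certificates with degenerate contact

The point in Lemma 2 depends on the reformulation. We therefore need a violating certificate at every point of an open part of the boundary, all for the same ambiguity set. We obtain these from small inscribed ellipsoids.

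Let $x^\circ$ be smooth, let $B:\mathbb R^d\to\mathbb R^k$ be a homogeneous quadratic map, and let $\lambda^\circ>0$. Consider linear maps $J_x:\mathbb R^d\times\mathbb R^k\to\ker t_x$ that depend continuously on $x\in\partial\Xi$ near $x^\circ$. Put $N_x=Q_x\circ J_x$. We impose three conditions.

- **(A1)** $C_x(J_x(y,w))=2w^\top B(y)$ for all these $x$.
- **(A2)** $|B(y)|^2<\lambda^\circ N_{x^\circ}(y,w)^2$ for all $(y,w)\ne0$.
- **(A3)** $\lambda^\circ N_{x^\circ}(y,0)^2-|B(y)|^2\notin\mathcal S_D$.

**Proposition 1.** *A tame closed convex event that satisfies (A1)–(A3) is $D$-obstructed.*

*Proof.* Throughout, $x$ is close to $x^\circ$, $\lambda$ is close to $\lambda^\circ$, and $\eta>0$ is small. The positive constants $c,\kappa$ may change from line to line, but do not depend on these three parameters.

*Step 1: construction.* By (A2) and convexity, $N_x$ is positive definite. Put $v=\nabla\Phi(x)/|\nabla\Phi(x)|^2$. Every $h\in\mathbb R^n$ has a unique decomposition
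$$
h=J_x\zeta+e+tv,\qquad\zeta=(y,w),\quad t=t_x(h),
$$
where $e\in\ker t_x$ is $Q_x$-orthogonal to the range of $J_x$. The components are linear in $h$ and continuous in $x$. Define the convex quadratic
$$
q_{x,\lambda}(x+h)=t+Q_x(h)+|e|^2+\eta|w|^2+\frac\lambda\eta t^2.
$$
If $x+h\in\partial\Xi$ and $h$ is small, then (3) gives
$$
q_{x,\lambda}(x+h)=|e|^2+\eta|w|^2+\frac\lambda\eta t^2-C_x(h)-R_x(h).\tag{5}
$$

*Step 2: nonnegativity off the event.* If $q_{x,\lambda}(x+h)<0$, then
$$
Q_x(h)+|e|^2+\frac{\lambda}{2\eta}t^2\le-t-\frac\lambda{2\eta}t^2\le\frac\eta{2\lambda}.
$$
The form $Q_x(h)+|e|^2+t^2$ is positive definite, so $|h|^2\le\kappa\eta$.

Suppose that such a point lies on $\partial\Xi$. By (3), $t=O(|h|^2)$. Hence $|h|\le\kappa(|\zeta|+|e|)$ and
$$
-t=N_x(\zeta)+Q_x(e)+O(|h|^3).
$$
In particular, $N_x(\zeta)\le|t|+\kappa|h|^3$. By (A2) and compactness, there is a fixed $\lambda_1\in(0,\lambda^\circ)$ with $\lambda_1N_x(\zeta)^2-|B(y)|^2\ge c|\zeta|^4$. Since $\lambda-\lambda_1$ is positive and bounded away from zero, these estimates give
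$$
\lambda t^2-|B(y)|^2\ge c|\zeta|^4-\kappa|h|^6.
$$
By (A1), we also have
$$
C_x(h)+R_x(h)\le2w^\top B(y)+\kappa|e||h|^2+\kappa|h|^4.
$$
Insert both bounds into (5). Using $\eta|w|^2-2w^\top B\ge-|B|^2/\eta$ and $|h|^6/\eta\le\kappa|h|^4$, we obtain
$$
q_{x,\lambda}(x+h)\ge\tfrac12|e|^2+\frac c\eta|\zeta|^4-\kappa\big(|\zeta|^4+|e|^4\big)\ge0
$$
for small $\eta$, a contradiction.

Thus the connected set $\{q_{x,\lambda}<0\}$ misses $\partial\Xi$. It contains the interior points $x-sv$ of $\Xi$ for small $s>0$, so it lies in $\Xi$.

*Step 3: the contact form.* By the implicit function theorem, there is a smooth function $t(y)$ with $t(0)=0$ such that
$$
z(y)=x+J_x\big(y,B(y)/\eta\big)+t(y)v\in\partial\Xi.
$$
It satisfies $t(y)=-N_x(y,0)+O(|y|^3)$; in this step the remainders may depend on $\eta$. Put $h_1=J_x(y,0)$, and let $R_x^{(4)}$ be the quartic Taylor term of $R_x$. Then (5) and (A1) give
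$$
\eta\,q_{x,\lambda}(z(y))=\lambda N_x(y,0)^2-|B(y)|^2+\eta S_x(y)+O(|y|^5),\tag{6}
$$
where
$$
S_x(y)=N_x(y,0)\,\nabla C_x(h_1)^\top v-R_x^{(4)}(h_1).
$$
The quartic form $S_x$ does not depend on $\eta$ and has bounded coefficients. Since $\mathcal S_D$ is closed, (A3) shows that the quartic form in (6) lies outside $\mathcal S_D$.

*Step 4: the ambiguity set.* Fix a small $\eta$ for which Steps 2 and 3 hold on a neighborhood of $(x^\circ,\lambda^\circ)$. With $v$ taken at $x^\circ$, put
$$
s=\big(Q_{x^\circ}(v)+\lambda^\circ/\eta\big)^{-1},\qquad\mu=x^\circ-sv.
$$
Then $\mu\in\operatorname{int}\Xi$ and $q_{x^\circ,\lambda^\circ}(\mu)=0$.

For $\Sigma=\sigma^2I$, the equation $\bar q_{x,\lambda}=0$ is affine in $\lambda$, with coefficients continuous in $(x,\sigma)$. At $(x^\circ,0)$ its solution is $\lambda^\circ$ and its slope is $s^2/\eta>0$. It therefore has a solution close to $\lambda^\circ$ whenever $x$ is near $x^\circ$ and $\sigma$ is small.

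For each small $\sigma$, every boundary point near $x^\circ$ thus carries a certificate whose contact form (6) is outside $\mathcal S_D$. By Lemma 2, no $D$-reformulation exists. ∎

### 2.4 The cubic-rank theorem

Two algebraic lemmas supply $B$ and $J_x$.

**Lemma 3.** *For every $D\ge3$ there is a homogeneous quadratic map $B:\mathbb R^d\to\mathbb R^k$, with $d+k=O(D^8)$, such that $|B(y)|<|y|^2$ for $y\ne0$ and $|y|^4-|B(y)|^2\notin\mathcal S_D$. For $D=3$ one can take $d=k=5$.*

The next lemma is a real version of the known principle that forms of high rank restrict to all forms in few variables; see Kazhdan and Ziegler [18] and, for odd degrees over the reals, Lampert and Snowden [19]. We give a direct proof with an explicit constant.

**Lemma 4.** *Let $C$ be a cubic form on a finite-dimensional real space $T$. Suppose it vanishes on no subspace of codimension less than $\binom{m+2}3+\binom{m+1}2$. Then there is a linear injection $J_0:\mathbb R^m\to T$ with $C\circ J_0=0$ at which the map $J\mapsto C\circ J$, with values in the cubic forms on $\mathbb R^m$, is a submersion.*

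**Theorem 1 (Cubic rank obstructs conic reformulations).** *For each $D\ge3$ there is $\rho_D=O(D^{24})$, with $\rho_3=275$, such that every tame closed convex event with cubic rank at least $\rho_D$ at some smooth boundary point is $D$-obstructed.*

*Proof.* Take $B$ from Lemma 3. Put $m=d+k$ and $\rho_D=\binom{m+2}3+\binom{m+1}2$. For $D=3$ this is $220+55=275$.

Apply Lemma 4 on the subspace $T$ of Definition 2. After a linear change of variables in $\mathbb R^m$, we have $Q_{x^\circ}(J_0(y,w))=|y|^2+|w|^2$. By the submersion property, there are maps $J^\epsilon\to J_0$, as $\epsilon\downarrow0$, with
$$
C_{x^\circ}(J^\epsilon(y,w))=2\epsilon\,w^\top B(y).
$$
Fix a small $\epsilon$. Then $J^\epsilon$ is still a submersion point. Moreover, (A2) and (A3) hold for the quadratic map $\epsilon B$ and $\lambda^\circ=\epsilon^2$, because after division by $\epsilon^2$ they are open conditions on $J$ that hold at $J_0$.

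Let $\Pi_x$ be the orthogonal projection onto $\ker t_x$. Apply the implicit function theorem to $C_x\circ\Pi_xJ=2\epsilon w^\top B(y)$ at $(x^\circ,J^\epsilon)$. This gives a continuous family $J_x$ satisfying (A1), and Proposition 1 applies. ∎

## 3 Some examples of side information

We treat separable events in Section 3.1 and norm balls in Section 3.2. Section 3.3 compares conditioning with two related models.

### 3.1 Separable events

**Proposition 2.** *Let $\varphi:\mathbb R\to(-\infty,\infty]$ be tame, closed and convex. Suppose it is smooth near $a$, with $\varphi'(a)\ne0$, $\varphi''(a)>0$ and $\varphi'''(a)\ne0$. Then*
$$
\Xi=\Big\{z\in\mathbb R^n:\sum_i\varphi(z_i)\le n\varphi(a)\Big\}
$$
*is $3$-obstructed for $n\ge23$, and $D$-obstructed for $n\ge2\rho_D+2$.*

*Proof.* Take $x^\circ=(a,\dots,a)$. In the coordinates $u_i=(\varphi'''(x_i)/6)^{1/3}h_i$ we have $C_x=\sum_iu_i^3$. At $x^\circ$, the tangent space is $\{\sum_iu_i=0\}$, and $Q_{x^\circ}=c|u|^2$ with $c>0$.

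Suppose $\sum_iu_i^3$ vanishes on a subspace $V$. Choose $g\in V$ whose support contains that of every vector of $V$. By polarization, $V$ is totally isotropic for the bilinear form $\sum_ig_iu_iu_i'$, which is nondegenerate on that support. Hence $\dim V\le n/2$. The cubic rank is thus at least $n/2-1$, and Theorem 1 gives the second claim.

For the first claim we use the Horn form
$$
H(y)=|y|^4-4\sum_{j\in\mathbb Z_5}y_j^2y_{j+1}^2,\qquad y\in\mathbb R^5,\tag{7}
$$
which is nonnegative but not a sum of squares [20, 21]. Encoding such quartics by cubics $\sum_jw_jy_jy_{j+1}$ is a device of Nesterov [22]. For each $j\in\mathbb Z_5$, give four coordinates of $u$ the values
$$
w_j\pm(y_j+y_{j+1}),\qquad-w_j\pm(y_j-y_{j+1}).
$$
Their sum is zero, their squares sum to $4(w_j^2+y_j^2+y_{j+1}^2)$, and their cubes sum to $24w_jy_jy_{j+1}$.

Give three further coordinates the values $(s,s,-2^{1/3}s)$, and set the rest to zero. These three contribute nothing to $C_x$, but $t_x$ is nonzero on their direction for $x$ near $x^\circ$. So a unique linear form $s=s_x(y,w)$ makes the whole vector tangent at $x$. It is continuous in $x$, and $s_{x^\circ}=0$.

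This defines $J_x$, and (A1) holds with $B_j=12y_jy_{j+1}$. Also $N_{x^\circ}=c(8|y|^2+4|w|^2)$. Choose $\lambda^\circ$ with $64c^2\lambda^\circ=36(1+\delta)$. The form in (A3) is then $36(H+\delta|y|^4)$, so (A2) and (A3) hold for $D=3$ and small $\delta>0$. ∎

For example, $\varphi(s)=s\log s-s+1$ gives relative-entropy balls of every positive radius around the all-ones vector.

Theorem 1 also applies to nonseparable events. The event that a matrix $\begin{pmatrix}s&b^\top\\b&I+G\end{pmatrix}$ of order $r+1$ is positive semidefinite has the local defining function $b^\top(I+G)^{-1}b-s$. On the subspace $s=0$, $G=\operatorname{diag}(b)$, we have $Q=|b|^2$ and $C=-\sum_ib_i^3$. This event is therefore $D$-obstructed once $r\ge2\rho_D$.

### 3.2 Norm balls

**Theorem 2 (Classification of $\ell_p$-balls).** *Let $\Xi=\{z\in\mathbb R^n:\|z\|_p\le1\}$ with $1\le p\le\infty$.*

1. *If $p\in\{2,\infty\}$, then for all admissible data there is a semidefinite reformulation of size polynomial in $n$ and $L$.*
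2. *If $p=1$, then for all admissible data there is one of size $2^n\operatorname{poly}(n,L)$. For $\mu=0$, $L=2n^2+1$ and $\Sigma=\sigma^2I$ with $\sigma$ sufficiently small, every semidefinite reformulation has size $2^{\Omega(n^{2/13})}$.*
3. *For every other $p$, the ball is $3$-obstructed for $n\ge23$ and $D$-obstructed for $n\ge2\rho_D+2$. For all admissible data there is a $D$-reformulation with $D=\binom{n+2}2$.*

*Proof.* The positive statements follow from (1) by standard arguments, as in [3, 7]. By convex separation, $q+\tau\ge\ell_l$ on $\Xi$ if and only if there are $u,u_0$ with
$$
q(z)+\tau-\ell_l(z)\ge u^\top z+u_0\quad\forall z\in\mathbb R^n,\qquad u_0\ge\|u\|_{p^*},\tag{8}
$$
where $p^*$ is the conjugate exponent. The first condition is a linear matrix inequality. The second is semidefinite representable for $p\in\{1,2,\infty\}$, and takes $n$ power cones otherwise.

The complement of $\Xi$ is given by one quadratic inequality for $p=2$. It is a union of $2n$ halfspaces for $p=\infty$, and of $2^n$ halfspaces for $p=1$. The S-lemma gives one matrix inequality for each piece. For the other $p$, use the cone of all quadratics that are nonnegative off $\Xi$. It is tame and has dimension $\binom{n+2}2$.

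The obstructions in part 3 are Proposition 2 with $\varphi(s)=|s|^p$ and $a=n^{-1/p}$.

It remains to prove the lower bound in part 2. Put $m=n-1$. Take finitely many symmetric matrices $G$ with $\operatorname{tr}G=1$ and $s^\top Gs>0$ for all $s\in\{\pm1\}^m$. For small $\epsilon>0$, each $N=m(I+\epsilon G)$ is positive definite and satisfies $s^\top N^{-1}s\le1$ for all such $s$. By Cauchy–Schwarz, $u^\top Nu\ge\|u\|_1^2$, and hence, for $0<\theta<1$,
$$
q_G(u,z_n):=\frac{u^\top Nu}{1-\theta}+\frac{z_n^2}\theta-1\ge\|(u,z_n)\|_1^2-1.
$$
All the matrices $N$ have trace $m^2+m\epsilon$. If $\sigma<1/n$ and $\epsilon$ is small, a single $\theta$ therefore makes every $\bar q_G$ zero. At the boundary points $z_s=((1-\theta)s/m,\theta)$, these certificates take the values
$$
q_G(z_s)=(1-\theta)\epsilon\,s^\top Gs/m.
$$

Suppose a reformulation has size $r$. By (4), the matrix $(q_G(z_s)+\delta)_{G,s}$ has positive semidefinite rank at most $r+2$. This rank is lower semicontinuous [23], so the same bound holds for $(s^\top Gs)_{G,s}$. Every facet inequality of the cut polytope $\operatorname{conv}\{ss^\top\}$ is, after scaling, a limit of such inequalities $s^\top Gs\ge0$. So the slack matrix of that polytope also has positive semidefinite rank at most $r+2$. Lee, Raghavendra and Steurer [24] proved that this rank is $2^{\Omega(m^{2/13})}$. ∎

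In part 3, the least cone dimension that suffices for all admissible data thus lies between $\Omega(n^{1/24})$ and $O(n^2)$.

### 3.3 Support restrictions and mean absolute deviations

If $\Xi$ is imposed as a support restriction, the dual problem has no constraint off $\Xi$. By (8), that problem has a $3$-reformulation of polynomial size for every $p$. Theorem 2 therefore separates knowing that $X\in\Xi$ almost surely from conditioning on $\Xi$, even when the probability of $\Xi$ is guaranteed to be arbitrarily close to one.

The type of dispersion information matters too. For the mean-absolute-deviation model of [3, Corollary 2], each dual function $q$ has $q(\mu)\le0$ and is affine on the cones of a fixed finite fan with apex $\mu$. Let $\Xi$ be any convex body with $\mu$ in its interior, and let $r_j$ be the points where the rays of the fan leave it. A point $z\notin\Xi$ can be written within one cone as $\mu+\sum_j\beta_j(r_j-\mu)$, with $\beta_j\ge0$ and $\sum_j\beta_j>1$. Then
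$$
q(z)=\Big(1-\sum_j\beta_j\Big)q(\mu)+\sum_j\beta_jq(r_j).
$$
In that model, the constraint off $\Xi$ is thus equivalent to the finitely many linear inequalities $q(r_j)\ge0$.

## 4 Conclusions and outlook

The semidefinite reformulation of [3] extends to polyhedra and Euclidean balls, but not to conic-representable events in general. A tame convex event that can be reformulated for all admissible mean-covariance data must have bounded cubic rank at every smooth boundary point. This stays true after adding any finite list of tame cones.

Our results concern exact reformulations and do not exclude good approximations. The obstruction is proved for a suitably chosen mean, and we do not claim it for every mean. Nor do we claim that bounded cubic rank is sufficient, or that the constants 23 and 275 are best possible. It would be interesting to find the smallest dimension in which an obstructed event exists, and to determine the size of approximate reformulations.

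## Appendix: Proofs

**Proof of Lemma 1.** Let $x_1,\dots,x_L$ be the points $\mu+ru$, where $u\in\{-1,0,1\}^n$ has at most two nonzero entries. Choose $r$ so that the uniform law on them has covariance $\sigma^2I$. For small $\sigma$ they lie in $\Xi$.

A quadratic is determined by its values at these points. So there are polynomials $c_l$ with $g(z)=\sum_lc_l(z)g(x_l)$ for every quadratic $g$. Choose $\epsilon\in(0,1)$ such that $\pi_l(z)=1/L-\epsilon c_l(z)$ is positive on a neighborhood of $\Gamma$. For $z$ in that neighborhood, the law
$$
\epsilon\delta_z+\sum_l\pi_l(z)\delta_{x_l}
$$
has mean $\mu$ and covariance $\sigma^2I$. If $z\notin\Xi$, conditioning this law on $\Xi$ gives
$$
(1-\epsilon)W(\ell)\ge\sum_l\pi_l(z)\ell_l(x_l).\tag{9}
$$
By continuity, (9) also holds for $z\in\Gamma$.

Let $\mathcal F$ be the set of feasible pairs $(\ell,\xi)$ in (2). Let $F_j$ be the smallest face of $\mathcal K_j$ containing the $j$th blocks of all these pairs. A relative interior point of $\mathcal F$ has its $j$th block in the relative interior of $F_j$, so conic duality holds with attainment over these faces. By (9), the left side of the following identity is nonnegative on $\mathcal F$. Hence, for each $z\in\Gamma$, there are $\alpha(z)\ge0$ and $a_j(z)\in F_j^*$ with
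$$
\frac1\epsilon\Big[(1-\epsilon)c^\top\xi-\sum_l\pi_l(z)\ell_l(x_l)\Big]=\alpha(z)+\sum_j\langle a_j(z),\xi_j\rangle\quad\text{on }\mathcal F.\tag{10}
$$
Faces are intersections of the cones with linear subspaces, so they are tame. We can therefore select $\alpha$ and the $a_j$ tamely.

Given a certificate $q$, let $\ell_l$ be its tangent plane at $x_l$. Then $\max_l\ell_l\le q$, and
$$
\mathbb E_{\mathbb P}[q\mathbf 1_\Xi]\le\mathbb E_{\mathbb P}[q]\le\bar q=0\qquad(\mathbb P\in\mathcal P).
$$
Thus $W(\ell)\le0$, and some feasible $\xi$ has $(1-\epsilon)c^\top\xi\le\epsilon\delta$. Moreover, $\sum_l\pi_l(z)\ell_l(x_l)=\bar q-\epsilon q(z)=-\epsilon q(z)$. Substitution in (10) gives (4), with $\beta=\delta-(1-\epsilon)c^\top\xi/\epsilon$. ∎

**Proof of Lemma 2.** Apply Lemma 1 to a small tame open piece $\Gamma$ of the boundary that is a smooth graph. Faces of semidefinite cones are isomorphic to semidefinite cones. For these blocks,
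$$
\langle a_j(z),\xi_j\rangle=\|a_j(z)^{1/2}\xi_j^{1/2}\|_F^2.
$$
Let $U$ be the span of $1$, $\sqrt\alpha$ and the entries of these square roots $a_j^{1/2}$.

For $\delta\le1$, every term in (4) lies between $0$ and $q+1$. A pointwise bounded sequence in a finite-dimensional function space has a convergent subsequence. Letting $\delta\downarrow0$, we obtain
$$
q=\sum_if_i^2+\sum_jg_j\quad\text{on }\Gamma.\tag{11}
$$
Here $f_i\in U$, the index $j$ runs over the remaining cones, and $g_j$ is a linear function of $a_j$ that is nonnegative on $\Gamma$.

Choose $x\in\Gamma$ near which all functions in $U$ are $C^5$ and each remaining $a_j$ is $C^5$ of constant rank. This choice does not depend on $q$. Along $z(y)$, every term of (11) is $O(|y|^4)$. Each $f_i(z(y))$ is then a quadratic form plus $O(|y|^3)$, and contributes a square to $M$.

By the constant rank theorem, $g_j=G\circ u$ near $x$. Here $u$ is a $C^5$ submersion onto a neighborhood of $u(x)=0$ in a space of dimension at most $D$. The function $G$ is $C^5$ and nonnegative, with $G(0)=0$. Choose linear coordinates $(v,v')$ in which its quadratic Taylor term is $|v|^2$. Since $G(0,v')\ge0$, there is no cubic term in $v'$ alone. Hence, locally uniformly,
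$$
\lim_{s\to0}s^{-4}G(s^2v,sv')=|v+\psi(v')|^2+P(v'),
$$
where $\psi$ is a homogeneous quadratic map and $P$ is a quartic form. The limit is nonnegative, so taking $v=-\psi(v')$ shows that $P\ge0$.

Because $g_j(z(y))=O(|y|^4)$, the $v$-component of $u(z(y))$ has no linear term. Let $v_2(y)$ be its quadratic term, and let $v_1'(y)$ be the linear term of the $v'$-component. The contribution of $g_j$ to $M$ is
$$
|v_2(y)+\psi(v_1'(y))|^2+P(v_1'(y))\in\mathcal S_D.\qquad∎
$$

**Proof of Lemma 3.** For $D=3$, take $B_j=2(1-\delta)y_jy_{j+1}$ with small $\delta>0$, and use (7).

For general $D$ we use a random form, as in sum-of-squares lower bounds for random tensors [25]. Let $d=4r$, write $y=(y^1,y^2,y^3,y^4)$ with blocks in $\mathbb R^r$, and put
$$
f(y)=\sum_{i_1,\dots,i_4}g_{i_1i_2i_3i_4}\,y^1_{i_1}y^2_{i_2}y^3_{i_3}y^4_{i_4}.
$$
There are signs $g_{i_1i_2i_3i_4}=\pm1$ and an absolute constant $\kappa$ such that:

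- $|f(y)|\le\kappa\sqrt r\prod_i|y^i|$ for all $y$;
- the three $r^2\times r^2$ flattenings of $g$ have operator norm at most $\kappa r$.

Indeed, random signs have both properties with positive probability, by Hoeffding's inequality and nets of sizes $e^{O(r)}$ and $e^{O(r^2)}$.

Let $\mathbb E$ denote standard Gaussian expectation on $\mathbb R^d$. On quartic forms, define
$$
\Lambda(P)=\mathbb E[P]+\frac{\mathbb E[Pf]}{12\kappa r}.
$$
We claim that $\Lambda\ge0$ on $\mathcal S_D$ when $r\ge1200D^4$.

First let $P=(y^\top Sy)^2$ with $S$ symmetric. The number $\mathbb E[Pf]$ is the inner product of $g$ with the corresponding coefficients of $P$. These coefficients are eight times a sum of three products of blocks of $S$, one for each flattening. Hence $|\mathbb E[Pf]|\le24\kappa r\|S\|_F^2$, whereas $\mathbb E[P]\ge2\|S\|_F^2$. So $\Lambda(P)\ge0$.

Next let $P\ge0$ depend only on the projection onto a subspace $V$ of dimension at most $D$. Write $\hat P,\hat f$ for the symmetric coefficient tensors. The Hermite expansion gives
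$$
\mathbb E[Pf]=24\langle\hat P,\hat f\rangle,\qquad\mathbb E[P^2]\ge24\|\hat P\|_F^2.
$$
In an orthonormal basis of $V$, the restriction of $\hat f$ has at most $D^4$ entries, each bounded by $\kappa\sqrt r$. Gaussian hypercontractivity gives $\|P\|_{L^4}\le9\|P\|_{L^2}$, and Hölder's inequality then gives $\|P\|_{L^2}\le81\,\mathbb E[P]$. Therefore
$$
|\mathbb E[Pf]|\le400\,\kappa D^2\sqrt r\;\mathbb E[P],
$$
which proves the claim.

The form $M=\kappa\sqrt r\,|y|^4-f$ is positive definite, and
$$
\Lambda(M)=\kappa\sqrt r\cdot4r(4r+2)-\frac{r^3}{12\kappa}.
$$
This is negative once $r$ exceeds an absolute constant. So $M\notin\mathcal S_D$ for some $r=O(D^4)$.

Finally, $|y|^4=\sum_{i,j}(y_iy_j)^2$ has a positive definite Gram matrix in the basis of quadratic monomials. For small $\delta>0$ we can therefore write $|y|^4-\delta M=|B(y)|^2$ with $k\le\binom{d+1}2$ components. This $B$ has the required properties. ∎

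**Proof of Lemma 4.** Put $R=\binom{m+2}3$ and $\rho=R+\binom{m+1}2$. Write $C(\cdot,\cdot,\cdot)$ for the symmetric trilinear form of $C$.

Every fiber of $v\mapsto C(v,v,\cdot)$ has codimension at least $\rho$. Indeed, along a smooth curve $v(s)$ in a fiber,
$$
C(v,v',\cdot)=0,\qquad C(v',v',\cdot)+C(v,v'',\cdot)=0.
$$
Evaluating the second identity at $v'$ and using the first gives $C(v',v',v')=0$. So $C$ vanishes on the tangent spaces of every smooth stratum of the fiber.

Call $J=(v_1,\dots,v_m)\in T^m$ *degenerate* if $\sum_{a,b}S_{ab}C(v_a,v_b,\cdot)=0$ for some symmetric $S\ne0$. For fixed $S$, a linear change of the $v_a$ makes $S$ diagonal with $S_{11}\ne0$. Fixing $v_2,\dots,v_m$ then confines $v_1$ to a fiber, so these $J$ form a set of codimension at least $\rho$. The matrix $S$ ranges over a sphere of dimension $\binom{m+1}2-1$. Hence the degenerate maps form a semialgebraic cone of codimension at least $R+1$.

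A generic linear subspace of $T^m$ of dimension $R+1$ meets this cone only at zero. On its unit sphere, $J\mapsto C\circ J$ is an odd continuous map into a space of dimension $R$. By the Borsuk–Ulam theorem it has a zero $J_0$, which is nondegenerate.

The map $J_0$ is injective, since $J_0\zeta=0$ with $\zeta\ne0$ would make it degenerate with $S=\zeta\zeta^\top$. Nondegeneracy also says that $w\mapsto C(w,J_0\zeta,J_0\zeta)$ maps $T$ onto the quadratic forms in $\zeta$. The derivative $J'\mapsto3C(J'\zeta,J_0\zeta,J_0\zeta)$ is therefore onto the cubic forms. ∎
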